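# The Cost of Secrecy in Joint Source-Channel Coding over the AWGN Channel with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su et al. bounded the blocklength needed to send one Gaussian symbol over the AWGN wiretap channel with noise-free feedback, and left open a converse that involves the secrecy constraint. We prove such a converse and match it with a coding scheme. For fixed expected power, fixed positive noise variances and fixed excess-distortion probability in $(0,1)$, we determine the minimum blocklength up to an additive constant, uniformly in the distortion $d$ and the leakage rate $\delta>0$. Let $R$ be the rate-distortion function at $d$. As $d\to0$, secrecy costs a bounded number of channel uses if and only if $\delta R^2$ stays bounded away from zero. For $\delta\le R^{-3}$ it costs $\frac12\ln\ln R+O(1)$ nats. For $k\to\infty$ source symbols at fixed distortion, we find the second-order term when the allowed total leakage tends to infinity and when it tends to zero. The two terms differ in sign and in order.

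## I. Introduction

### A. Problem formulation

We use the model of [1]. Alice observes $S\sim\mathcal N(0,\sigma_s^2)$. At time $i$ she sends $X_i$, Bob receives $Y_i$, and the eavesdropper Eve receives $(Z_i,\widetilde Z_i)$, where
$$Y_i=X_i+\eta_i,\qquad Z_i=X_i+\eta_{e,i},\qquad \widetilde Z_i=Y_i+\widetilde\eta_{e,i}.$$
The three noises are white and Gaussian, with variances $\sigma_\eta^2,\sigma_e^2,\widetilde\sigma_e^2$. They are independent of each other and of $S$. Write $\mathbf Z=(Z^N,\widetilde Z^N)$.

**Definition 1.** An $(N,d,\varepsilon,\delta)$-code consists of encoders $X_i=\varphi_i(S,Y^{i-1})$, $1\le i\le N$, and a decoder $\widehat S=\psi(Y^N)$ such that
$$\mathbb E\|X^N\|^2\le NP,\qquad \mathbb P[(S-\widehat S)^2\ge d]\le\varepsilon,\qquad I(S;\mathbf Z)\le N\delta .$$
The least such $N$ is $N^*(d,\varepsilon,\delta)$. The $\delta$-secrecy capacity is $\mathcal C^{\rm f}_{\rm s}(d,\varepsilon,\delta)=1/N^*(d,\varepsilon,\delta)$. The value $\delta=\infty$ means that there is no secrecy constraint.

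We also consider a block $S\sim\mathcal N(0,\sigma_s^2I_k)$. Let $N_k^*(d,\varepsilon,\ell)$ be the least blocklength under the same power constraint, with $\mathbb P[\|S-\widehat S\|^2\ge kd]\le\varepsilon$ and *total* leakage $I(S;\mathbf Z)\le\ell$.

Throughout, $P$ and the four variances are fixed, positive and finite, $\varepsilon\in(0,1)$ is fixed, and $0<d<\sigma_s^2$. Put $C(x)=\frac12\ln(1+x/\sigma_\eta^2)$ and $R(d)=\frac12\ln(\sigma_s^2/d)$.

### B. Literature review

The wiretap channel is due to Wyner [2]. For the feedback model above, Gündüz, Brown and Poor [4] proved that the Schalkwijk–Kailath (SK) scheme [3] reaches capacity with vanishing leakage rate.

Without secrecy, Gallager and Nakiboğlu [5] showed that the best error probability below capacity is the reciprocal of a tower of exponentials. Truong, Fong and Tan [7] combined their scheme with on-off power control [6]. They placed the optimal logarithmic code size, minus $NC(P/(1-\varepsilon))$, between $-O(\ln_{(L)}N)$ and $O(\sqrt{N\ln N})$. Here $\ln_{(L)}$ is any fixed iterate of the logarithm.

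Kostina and Verdú [8] developed finite blocklength bounds for lossy joint source-channel coding. Kostina, Polyanskiy and Verdú [9] treated variable-length and energy-limited feedback codes. Neither work has an eavesdropper.

The closest work is [1]. Its converse reads
$$R(d)\le NC\big(P/(1-\varepsilon)\big)+O(\sqrt{N\ln N})\tag{1}$$
and does not depend on $\delta$. Its scheme achieves $R(d)=NC(P)-O(1)$, and its leakage bound requires $N$ to be at least of order $1/\delta$. The two bounds therefore differ at first order, and the resulting lower bound on $\mathcal C^{\rm f}_{\rm s}$ tends to zero with $\delta$.

### C. Contribution of this paper

We determine how the minimum blocklength depends on the secrecy constraint. Theorems 1 and 2 improve both bounds of [1] as $d\to0$, and they agree up to a bounded number of channel uses for every $\delta>0$. Theorem 3 shows that for blocks the same effect appears at second order.

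The converse rests on one observation: Eve has an unbiased estimate of Bob's information density, with error of order $\sqrt N$. Small leakage thus forces Alice to spend nearly as much on likely source values as on unlikely ones. This resembles the padding of compressed messages before encryption [11], except that the length is seen through noise.

The scheme uses known components: the code of [5], power control [6], [7], a key drawn from the feedback [4], [10], and covert signalling [12] superimposed on another transmission [13]. We arrange the covert signal as a sequence of feedback corrections hidden in the SK outputs. This attains the dependence on $\delta$ required by the converse.

### D. Notation

By rescaling we take $\sigma_s^2=\sigma_\eta^2=1$. Write $R=R(d)$ and
$$p=1-\varepsilon,\quad P_\varepsilon=\frac Pp,\quad C_\varepsilon=C(P_\varepsilon),\quad \lambda=\frac1{2(1+P_\varepsilon)},\quad \rho=\lambda P_\varepsilon=\frac12-\lambda,\quad \kappa=C_\varepsilon-\rho>0 .$$
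The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $Q$. We often use $2Q(x)\le e^{-x^2/2}$ for $x\ge0$. The number of logarithms needed to bring $x$ to at most $1$ is $\ln^*x$. We write $x^\pm=\max(\pm x,0)$ and $[x]=\lfloor x+\frac12\rfloor$.

The letters $K$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $P,\varepsilon,\sigma_e^2,\widetilde\sigma_e^2$.

## II. Preliminaries

Our schemes are built on the following form of the two-phase code of [5].

**Lemma 1** (Inner code). *Let $N\ge3$, $n\ge1$, $P_1>0$ and $\ln M\le nC(P_1)-\ln4$. There is a feedback code with $M$ messages and length $1+n+\ln^*N$ such that, for every message, the expected energy is at most $nP_1+6$ and the error probability is at most $1/N$. Its outputs at times $2,\dots,n+1$, called the SK slots, are i.i.d. $\mathcal N(0,1+P_1)$.*

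*Proof.* For $W\in\{0,\dots,M-1\}$, first send $W/M$. In each SK slot, send the error of Bob's current MMSE estimate of the first noise sample, scaled to power $P_1$. This error is Gaussian and independent of the earlier SK outputs, which gives the last claim. After $n$ slots, Bob knows $W/M$ up to Gaussian noise of variance $(1+P_1)^{-n}$ [5, Sec. II]. The messages are then at least four standard deviations apart.

Lemma 4.2 of [5] states that, from such a spacing, $m$ further uses with total expected energy at most $5$ reduce the error probability to at most $1/\exp^{(m+1)}(2)$. Here $\exp^{(j)}$ is the $j$-fold exponential. Take $m=\ln^*N$. ∎

**Lemma 2** (Key from one channel use). *Suppose that a code of length $N-1$ uses a random vector shared by Alice and Bob, hidden from Eve, and independent of the source and noises. For every $\beta>0$, there is a code of length $N$ without shared randomness that has the same expected energy and excess-distortion probability, and total leakage larger by at most $\beta$.*

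*Proof.* Send $X_1=0$, so that both parties learn $\eta_1$. Let $D_j$ be the first $j$ binary digits of $\Phi(\eta_1)$, and let $\Omega=2^j\Phi(\eta_1)\bmod1$. Then $\Omega$ is uniform and independent of $D_j$, so
$$I(\Omega;\widetilde Z_1)\le I(\Omega;\widetilde Z_1|D_j)=I(\eta_1;\widetilde Z_1)-I(D_j;\widetilde Z_1).$$
The right side tends to zero as $j\to\infty$, because $I(\eta_1;\widetilde Z_1)$ is finite and the digits determine $\eta_1$. Choose $j$ to make it at most $\beta$. Generate the shared vector from $\Omega$ and run the given code.

Let $\mathbf Z'$ be Eve's later observations. The variable $Z_1$ is independent of everything else, and $\widetilde Z_1-\Omega-(S,\mathbf Z')$ is a Markov chain. Hence
$$I(S;\mathbf Z)\le I(S;\mathbf Z')+I(S,\mathbf Z';\widetilde Z_1)\le I(S;\mathbf Z')+\beta.\qquad∎$$

## III. New Bounds on $\mathcal C^{\rm f}_{\rm s}(d,\varepsilon,\delta)$

For $x>0$ and $0<\delta\le\infty$, let
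$$\Gamma(x,\delta)=\max\Big\{e,\ \min\Big\{x,\frac1{\delta x^2}\Big\}\Big\},\qquad F(x,\delta)=\frac12\ln\ln\Gamma(x,\delta)+\kappa\ln^*x .$$
Note that $0\le F(x,\delta)\le K+\ln(1+x)$.

### A. Main Results

**Theorem 1** (Converse involving secrecy). *There is $K=K(P,\varepsilon,\sigma_e^2,\widetilde\sigma_e^2)$ such that, for all $0<d<1$ and $0<\delta\le\infty$, every $(N,d,\varepsilon,\delta)$-code satisfies*
$$R(d)\le NC_\varepsilon-F(N,\delta)+K .$$

*Proof.* We feed the code a source that is uniform on a wide interval. Bob then needs more information, while secrecy prevents Eve's estimate of that information from changing much. See Section IV-A. ∎

**Theorem 2** (Matching achievability). *There is $K=K(P,\varepsilon,\sigma_e^2,\widetilde\sigma_e^2)$ such that, for all $0<d<1$ and $0<\delta\le\infty$, an $(N,d,\varepsilon,\delta)$-code exists whenever*
$$R(d)\le NC_\varepsilon-F(N,\delta)-K .$$

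*Proof.* The fine part of $S$ is encrypted. Its coarse part, which is usually zero, is sent covertly or dropped. See Section IV-B. ∎

**Corollary 1.** *Uniformly in $0<d<1$ and $0<\delta\le\infty$,*
$$\frac1{\mathcal C^{\rm f}_{\rm s}(d,\varepsilon,\delta)}=\frac{R+\frac12\ln\ln\Gamma(R,\delta)+\kappa\ln^*R}{C_\varepsilon}+O(1).$$
*In particular,*
$$N^*(d,\varepsilon,\delta)-N^*(d,\varepsilon,\infty)=\frac{\ln\ln\Gamma(R,\delta)}{2C_\varepsilon}+O(1).\tag{2}$$

*Proof.* If $R/2\le NC_\varepsilon\le2R$, then $|F(N,\delta)-F(R,\delta)|\le K$. For $R$ above a constant, Theorem 2 therefore applies to $N=\lceil(R+F(R,\delta)+K')/C_\varepsilon\rceil$ with a suitable constant $K'$. Theorem 1 places $N^*$ in the same range and gives the reverse bound. For bounded $R$, both sides are bounded uniformly in $\delta$, since $N^*$ is monotone in $d$. ∎

As $d\to0$, the cost (2) is bounded exactly when $\delta R^2$ is bounded away from zero. It saturates at $\delta=R^{-3}$.

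**Remark 1.** The case $\delta=0$ is different. A Gaussian characteristic function has no zeros, so $I(S;\widetilde Z^N)=0$ makes $Y^N$ independent of $S$. Bob then learns nothing. By contrast, for fixed $d$, $N^*(d,\varepsilon,\delta)$ stays bounded as $\delta\downarrow0$.

**Theorem 3** (Blocks of source symbols). *Fix $0<d<1$, let $k\to\infty$, and let $0<\ell_k\le\infty$.*

*(i) If $\ell_k\to\infty$, then*
$$C_\varepsilon N_k^*(d,\varepsilon,\ell_k)=kR-\frac{\phi(Q^{-1}(\varepsilon))}{1-\varepsilon}\sqrt{\frac k2}+o(\sqrt k).$$

*(ii) If $\ell_k\to0$, then*
$$C_\varepsilon N_k^*(d,\varepsilon,\ell_k)=kR+(1+o(1))\sqrt{k\ln\min\{1/\ell_k,\sqrt k\}}.$$

*Proof.* See Section IV-C. ∎

The correction in (i) has the same form as the one found for variable-length codes in [9]. Theorem 3 says that weak secrecy is free at second order and that strong secrecy is not.

### B. Numerical Example

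Take $P=1$ and $\varepsilon=0.1$. Then $C_\varepsilon\approx0.3736$ and $\kappa\approx0.110$, while the scheme of [1] operates at $C(P)\approx0.3466$. The table gives the blocklength beyond the first-order term, with rounded coefficients and remainders omitted.

| Source | Secrecy constraint | Additional channel uses |
|---|---|---|
| one symbol | $\delta\ge R^{-2}$ | $0.30\ln^*R$ |
| one symbol | $0<\delta\le R^{-3}$ | $1.34\ln\ln R+0.30\ln^*R$ |
| $k$ symbols | $\ell_k\to\infty$ | $-0.37\sqrt k$ |
| $k$ symbols | $0<\ell_k\le k^{-1/2}$ | $+1.89\sqrt{k\ln k}$ |

We have not evaluated $K$, so we make no numerical claim at the particular parameters plotted in [1].

## IV. Proofs

### A. Proof of Theorem 1

The definitions below, and Lemmas 3 and 4, apply to any number $k$ of source symbols. Their constants do not depend on $k$.

Let $\mathbb Q$ be the law under which $S$, $Y^N$ and $\widetilde\eta_e^N$ are independent, $S$ and $\widetilde\eta_e^N$ keep their laws, and the $Y_i$ are i.i.d. $\mathcal N(0,1+P_\varepsilon)$. On these variables $d\mathbb P/d\mathbb Q=e^{\imath}$, where
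$$\imath=NC_\varepsilon+\lambda\|Y^N\|^2-\tfrac12\|Y^N-X^N\|^2 .$$
We write $\mathbb P_\mu,\mathbb E_\mu,\mathbb Q_\mu$ when the same code is run with $S\sim\mu$.

Put $h=\lceil N/2\rceil$, $\sigma_0^2=1+\widetilde\sigma_e^2$ and $b=(\sqrt{\sigma_0^2+P_\varepsilon}-\sigma_0)/3$. The last time up to $h$ at which Alice looks silent to Eve is
$$\Lambda=\max\{0\le t\le h:\ \|\widetilde Z^t\|\le(\sigma_0+2b)\sqrt t\}.$$
Under $\mathbb Q$, the $\widetilde Z_i$ are i.i.d. Gaussian with variance $(\sigma_0+3b)^2$. The Chernoff bound gives $\mathbb Q[\Lambda=t]\le e^{-ct}$. We can thus fix a constant $\theta\in(0,1]$ with
$$\mathbb E_{\mathbb Q}e^{\theta\Lambda}\le K.\tag{3}$$
Define
$$g=NC_\varepsilon-kR,\qquad V=\imath-\theta\Lambda-kR,\qquad \Delta=\tfrac12(\|S\|^2-k),$$
and the events
$$A=\{\|S-\widehat S\|^2<kd\},\qquad B=\{\Lambda<h\},\qquad A_0=A\cap\{\|\eta^N\|^2\le2N,\ \lambda\|Y^N\|^2\le4N\}.$$
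Thus $A$ is Bob's success, and $B$ is the event that Alice looks active to Eve.

**Lemma 3.** *Every code meeting the power and distortion constraints satisfies*
$$\mathbb E[1_Ae^{\Delta-V}]\le K,\qquad \mathbb E[1_AV^-]\le K\sqrt k,\tag{4}$$
$$\mathbb E[1_AV]+cN\big(\mathbb P(A)-p+\mathbb P(A\triangle B)\big)\le\mathbb P(A)\,g+K.\tag{5}$$
*If also $|g|\le N$, then*
$$\mathbb E[1_A|V|]+N\big(\mathbb P(A)-p+\mathbb P(A\setminus A_0)+\mathbb P(A_0\triangle B)\big)\le K(|g|+\sqrt k).\tag{6}$$

*Proof.* See Appendix A. ∎

**Lemma 4.** *(i) There is a function $\widehat V=V+\zeta$ of $\mathbf Z$ such that, under every source law,*
$$\mathbb E[\zeta\,|\,S,\eta^N]=0,\qquad \mathbb E[\zeta^4\,|\,S,\eta^N]\le KN^2\ \text{ on }A_0.\tag{7}$$

*(ii) Suppose the density of $\mu$ is at most $w$ times the Gaussian source density. Then $\mathbb P_\mu\le w\mathbb P$, and the laws of $\mathbf Z$ satisfy $D(\mathbb P_\mu^{\mathbf Z}\|\mathbb P^{\mathbf Z})\le wI(S;\mathbf Z)$. For every bounded function $\Psi$ of $\mathbf Z$,*
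$$|\mathbb E_\mu\Psi-\mathbb E\Psi|\le2w\sqrt{I(S;\mathbf Z)\,\mathbb E\Psi^2}.\tag{8}$$

*Proof.* See Appendix B. ∎

Now let $k=1$, and write $\Gamma=\Gamma(N,\delta)$ and $F=F(N,\delta)$. We must show $g\ge F-K$. By (4) and (5), $g\ge-K$. We may therefore assume that $N$ is large and $|g|\le\ln N$.

Choose a test source $\mu$ and a number $T\ge1$ as follows.

- If $\Gamma\le e^2$, let $\mu=\mathcal N(0,1)$ and $T=1$.
- If $\Gamma>e^2$, let $T=\sqrt{\frac12\ln\Gamma}$ and let $\mu$ be uniform on $[-T,T]$.

In both cases $|\ln T-\frac12\ln\ln\Gamma|\le1$, and Lemma 4(ii) holds with $w=2\Gamma^{1/4}\le2N^{1/4}$. By (6), for large $N$,
$$\mathbb P(A_0\triangle B)\le\frac{K\ln N}{N},\qquad \mathbb P_\mu(A_0\triangle B)\le N^{-0.7}.\tag{9}$$
In the uniform case $I(S;\mathbf Z)\le N\delta\le1/(N\Gamma)$. In the Gaussian case $\mathbb P_\mu=\mathbb P$. So in both cases, for every bounded function $\Psi$ of $\mathbf Z$,
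$$|\mathbb E_\mu\Psi-\mathbb E\Psi|\le4\sqrt{\mathbb E\Psi^2/N}.\tag{10}$$
Applying this to $1_B$ gives $\mathbb P_\mu(B)\ge p-KN^{-1/2}$.

Put $\tau=N^{2/3}$, and let $\operatorname{cl}$ be the projection onto $[-2\tau,2\tau]$. From now on $\Psi=1_B\operatorname{cl}(\widehat V)$, which Eve can compute. The theorem follows from the chain
$$pF\ \overset{(a)}\le\ \mathbb E_\mu[1_{A_0}\min(V,\tau)]+K\ \overset{(b)}\le\ \mathbb E_\mu\Psi+K\ \overset{(c)}\le\ \mathbb E\Psi+K\ \overset{(d)}\le\ pg+K .$$

**1) Proof of step (a).** Let $U=S\bmod2\sqrt d$. Given $U$, the source lies in $U+2\sqrt d\,\mathbb Z$. At least $\lfloor T/\sqrt d\rfloor\ge T/(2\sqrt d)$ points of this set lie in $[-T,T]$. On that interval the density of $\mu$ is at least half its maximum. Hence every point has conditional probability at most $4\sqrt d/T$. At most one point is at distance less than $\sqrt d$ from $\widehat S$, so
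$$\mathbb Q_\mu[A\,|\,U,Y^N,\widetilde\eta_e^N]\le4\sqrt d/T.\tag{11}$$
By (9), $\mathbb P_\mu[A^c|B]\le N^{-1/2}$. The next lemma accounts for the cost of this reliability.

**Lemma 5.** *If $N$ is large and $\mathbb P_\mu[A^c|B]\le N^{-1/2}$, there is a function $G$ of $(U,Y^N,\widetilde\eta_e^h)$ such that*
$$|G|\le\sqrt N,\qquad \mathbb E_{\mathbb Q_\mu}[e^G\,|\,U,Y^h,\widetilde\eta_e^h]\le1,\qquad \mathbb E_\mu[G|B]\ge\kappa\ln^*N-K.$$

*Proof.* See Appendix C. ∎

Since $e^R=1/\sqrt d$, Lemma 5, (3) and (11) give
$$\mathbb E_\mu[1_Ae^{\ln T+G-V}]=Te^R\,\mathbb E_{\mathbb Q_\mu}[1_Ae^{\theta\Lambda+G}]\le K .$$
Thus $\mathbb E_\mu[1_A(\ln T+G-V)^+]\le K$. Also $|\ln T+G|\le\tau$, so
$$\min(V,\tau)\ge\ln T+G-(\ln T+G-V)^+.$$
Using (9) and the lower bound on $\mathbb P_\mu(B)$, we get
$$\mathbb E_\mu[1_{A_0}\min(V,\tau)]\ge\mathbb E_\mu[1_B(\ln T+G)]-\tau N^{-0.7}-K\ge pF-K .$$

**2) Proof of step (b).** By (9), replacing $1_B$ by $1_{A_0}$ in $\Psi$ changes its mean by at most $K$, under either source law. Pointwise,
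$$\min(V,\tau)+\min(\zeta,\tau)\le\operatorname{cl}(V+\zeta)\le V^++\max(\zeta,-\tau).\tag{12}$$
Each truncation changes $\zeta$ by at most $\zeta^4/\tau^3=\zeta^4/N^2$. The event $A_0$ is determined by $(S,\eta^N)$. By (7), each truncated term therefore contributes $O(1)$ to the mean over $A_0$. The left inequality in (12) gives (b).

**3) Proof of step (c).** We have $|\operatorname{cl}(V+\zeta)|\le\min(|V|,2\tau)+|\zeta|$. By (6), (7) and (9),
$$\mathbb E\Psi^2\le4\tau^2\,\mathbb P(B\setminus A_0)+4\tau\,\mathbb E[1_A|V|]+2\,\mathbb E[1_{A_0}\zeta^2]\le KN .$$
Now apply (10).

**4) Proof of step (d).** The right inequality in (12), followed by (4) and (5), gives
$$\mathbb E\Psi\le\mathbb E[1_AV^+]+K\le\mathbb P(A)\,g+K.$$
By (6), $(\mathbb P(A)-p)|g|\le K(\ln N)^2/N$. This proves (d) and Theorem 1. ∎

### B. Proof of Theorem 2

Since $R>0$ and $F\ge0$, a large $K$ in the hypothesis forces $N$ to be large. By Lemma 2, it suffices to build a code of length $N-1$ with shared randomness and total leakage at most $N\delta/2$.

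Write $\Gamma=\Gamma(N,\delta)$. For a constant $T_\circ\ge2$ chosen below, set
$$T=T_\circ\sqrt{\ln\Gamma},\quad M=\Big\lceil\frac{2T}{\sqrt d}\Big\rceil,\quad q=p+\frac2N,\quad n=N-2-\ln^*N,\quad P_1=\frac{NP/q-7}{n}.$$
Then $n(P_1-P_\varepsilon)=P_\varepsilon\ln^*N+O(1)$. Since $C'(P_\varepsilon)=\lambda$, Taylor's formula gives
$$nC(P_1)=NC_\varepsilon-\kappa\ln^*N+O(1).$$
Also $\ln M\le R+\frac12\ln\ln\Gamma+\ln(3T_\circ)$. For large $K$, the hypothesis of Theorem 2 thus implies that of Lemma 1.

**1) Coding procedure.**

*a) Initialization.* A shared coin, independent of $S$, makes Alice active with probability $q$. Otherwise she sends zeros. When active, she computes the coarse part $J_0=[S/(2T)]$. She splits $[-T,T]$ into $M$ equal cells and finds the index $W$ of the cell containing $S-2TJ_0$.

*b) Inner layer.* Alice adds a shared uniform key to $W$ modulo $M$ and encodes the result by Lemma 1. Denote the inputs of this code by $X'$, and put $Y'=X'+\eta$. The inner encoder uses $Y'$ as its feedback.

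If $\delta\le N^{-3}$, she sends $X'$ alone, and Bob takes $J_0$ to be $0$. Otherwise she adds the following layer.

*c) Covert layer.* Let $L=\lceil\log_2\ln N\rceil$, $\sigma=\sqrt{1+P_1}$ and $T_r=2^rT$. Choose consecutive disjoint blocks $I_1,\dots,I_L$ of SK slots, of sizes $n_r=\lfloor2^{-r}n\rfloor$. Let $v_r$ be independent shared vectors, uniform on the unit sphere of $\mathbb R^{I_r}$. In block $r$, Alice sends
$$X_{I_r}=X'_{I_r}+a_rv_r,\qquad a_r=2\sigma T_rJ_{r-1}.$$
She knows the added signal, so she recovers $Y'$ causally from $Y$. At the end of the block, both parties compute
$$\widehat J_r=\big[\langle v_r,Y_{I_r}\rangle/(2\sigma T_r)\big],$$
and Alice sets $J_r=J_{r-1}-\widehat J_r$.

*d) Decoding.* If the covert layer is used, Bob assumes $J_L=0$ and recovers $J_{L-1},\dots,J_0$ from the $\widehat J_r$. He then subtracts the covert signal. In both cases he runs the inner decoder, removes the key, and outputs $2TJ_0$ plus the midpoint of cell $W$.

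**2) Lower bound derivation.**

*a) The case $\delta\le N^{-3}$.* Here $\Gamma=N$, so $\mathbb P[J_0\ne0]\le e^{-T^2/2}\le1/N$. When $J_0$ and $W$ are both correct, the squared error is at most $d/4$. Bob thus succeeds with probability at least $q(1-2/N)\ge p$. The expected energy is at most $q(nP_1+6)\le NP$. The encrypted index is independent of $S$, so the leakage is zero.

*b) The case $\delta>N^{-3}$.* Here $\Gamma\ge1/(\delta N^2)$. Condition on Alice being active. The pair $(X',Y')$ depends only on the encrypted index and Bob's noise. It is therefore independent of $(S,v_1,\dots,v_L)$. By Lemma 1, the variables
$$\xi_0=S,\qquad \xi_r=\langle v_r,Y'_{I_r}\rangle/\sigma\quad(r\ge1)$$
are standard normal. By construction, $J_r=-[\xi_r/(2T_r)]$ for $r\ge1$.

Since $T_L\ge\ln N$, we get $\mathbb P[J_L\ne0]\le e^{-T_L^2/2}\le1/N$. If $J_L=0$, Bob recovers $J_0$ and $Y'$ exactly. His overall success probability is again at least $q(1-2/N)\ge p$.

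Next, $|[x]|\le2|x|\,1\{|x|\ge\frac12\}$ gives $|a_r|\le4\sigma|\xi_{r-1}|\,1\{|\xi_{r-1}|\ge T_{r-1}\}$. Hence
$$\sum_{r=1}^L2^r\,\mathbb E[a_r^2+a_r^4]\le K\sum_{r\ge1}2^re^{-T_{r-1}^2/4}\le Ke^{-T^2/4}=K\Gamma^{-T_\circ^2/4},\tag{13}$$
where $K$ does not depend on $T_\circ$.

The vector $v_r$ has mean zero and is independent of $(X',a_r)$, so the expected energies of the two layers add. For large $T_\circ$, the covert energy is at most $1$ by (13). The total is then at most $q(nP_1+7)=NP$.

**Lemma 6.** *The total leakage of this code is at most $\frac KN\sum_{r=1}^L2^r\,\mathbb E[a_r^2+a_r^4]$. The expectations are conditional on Alice being active, and $K$ does not depend on $T_\circ$.*

*Proof.* See Appendix D. ∎

Since $\Gamma\ge e$, Lemma 6 and (13) show that a large constant $T_\circ$ makes the leakage at most $1/(2N\Gamma)\le N\delta/2$. This proves Theorem 2. ∎

### C. Proof of Theorem 3

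In this subsection constants may also depend on $d$. Put $x=Q^{-1}(\varepsilon)$ and $\overline\Delta=\Delta/\sqrt{k/2}$. The variable $\overline\Delta$ has mean zero and variance one, and converges in law to $\mathcal N(0,1)$. For part (ii), put
$$\gamma=\min\{1/\ell_k,\sqrt k\}\to\infty,\qquad t=\sqrt{k\ln\gamma}.$$

**1) Converse for (i).** By (4) and (5), $g\ge\mathbb E[\Delta|A]-K$. Since $\mathbb P(A)\ge p$,
$$\mathbb E[\overline\Delta|A]\ge x-\frac{\mathbb E(x-\overline\Delta)^+}{p}\ \longrightarrow\ x-\frac{xp+\phi(x)}p=-\frac{\phi(x)}p.$$

**2) Converse for (ii).** The previous step gives $g\ge-K\sqrt k$, and we may assume $g\le t$. Then $N$ is of order $k$, and (6) gives
$$\mathbb P(A\setminus A_0)+\mathbb P(A_0\triangle B)\le Kt/k\le K\sqrt{\ln\gamma}/\gamma .$$
Fix $u\in(0,\frac14)$, and let $\mu$ be the law of $S$ given $\Delta\ge(1-u)t$. The moderate deviation theorem [15, Thm. 3.7.1] gives $\ln\mathbb P[\Delta\ge y_k]=-(1+o(1))y_k^2/k$ whenever $\sqrt k\ll y_k\ll k$. So Lemma 4(ii) holds with $w=\gamma^{1-u}$ for large $k$.

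It follows that $\mathbb P_\mu(A_0\triangle B)\to0$. Also $w\ell_k\to0$, so by Pinsker's inequality the two laws of $\mathbf Z$ differ by $o(1)$ in total variation.

By (4), $\mathbb P_\mu[A,\ V<\Delta-ut]\le Kwe^{-ut}\to0$. By (7), the event $A_0\cap\{|\zeta|>ut\}$ has probability at most $KN^2/(ut)^4\to0$ under both source laws. Therefore
$$\mathbb P_\mu[B,\ \widehat V<(1-3u)t]\to0 .$$
This event is determined by $\mathbf Z$, so its probability also tends to zero under $\mathbb P$. Hence $\mathbb P[A,\ V<(1-4u)t]\to0$. By (4) and (5),
$$\mathbb P(A)\,g+K\ge\mathbb E[1_AV]\ge(\mathbb P(A)-o(1))(1-4u)t-K\sqrt k .$$
Since $\sqrt k=o(t)$ and $u$ is arbitrary, $g\ge(1-o(1))t$.

**3) Coding procedure.** Alice selects a possibly randomized label $\Theta$. It is either "off" or one of at most $\ln k$ real thresholds. The thresholds and $g$ will all be $O(\sqrt k\ln k)$. When the label is off, she sends zeros.

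Rogers [14] proved that, for $k\ge9$ and $r>1$, a ball of radius $r$ in $\mathbb R^k$ can be covered by at most $Kk^{5/2}r^k$ unit balls, with $K$ absolute. So, for each threshold $\Theta$, the ball $\{\|s\|^2\le k+2\Theta\}$ is covered by $M_\Theta$ balls of radius $\sqrt{(k-1)d}$, where
$$\ln M_\Theta+\ln4\le kR+\Theta+K\ln k.\tag{14}$$

The first channel use supplies the shared randomness, by Lemma 2. In the second, Alice announces the index of her threshold by amplitude modulation with spacing $\sqrt{8\ln N}$. This has error probability at most $1/N$ and energy $O(\ln^3k)$.

She then takes the index of a covering ball containing $S$, or any index if $\Delta>\Theta$. She encrypts it modulo $M_\Theta$ and sends it by Lemma 1. Here $n=N-3-\ln^*N$, and $P_1$ is chosen so that $nC(P_1)$ equals the right side of (14). By Taylor's formula, the expected energy given $\Theta$ is at most
$$NP_\varepsilon+(\Theta-g)/\lambda+K\ln^3k.$$

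Let $q=\mathbb P[\text{on}]$. The distortion and power constraints hold if
$$q\ge p+\mathbb P[\text{on},\ \Delta>\Theta]+\frac2N,\qquad g\ge\mathbb E[\Theta|\text{on}]+KN(q-p)+K\ln^3k.\tag{15}$$
Given $\Theta$, the encrypted index is independent of $S$. The total leakage is thus at most $I(S;\Theta)+\beta$, with $\beta>0$ arbitrary.

**4) Achievability for (i).** Take $q=p+2/N$, and switch on when $\Delta$ is at most its $q$-quantile. Fix an integer $m>|x|+1$. Obtain $\Theta$ by rounding $\Delta$ up to the grid $\{(j/m)\sqrt{k/2}:|j|\le m^2\}$. The leakage is bounded in $k$, so it is eventually below $\ell_k$.

We have $\Theta/\sqrt{k/2}\le\max(\overline\Delta,-m)+1/m$ and $\mathbb E(-m-\overline\Delta)^+\le1/m$. The central limit theorem gives
$$\limsup_{k\to\infty}\frac{\mathbb E[\Theta|\text{on}]}{\sqrt{k/2}}\le-\frac{\phi(x)}p+\frac Km .$$
Choose $N$ according to (15), and let $m\to\infty$ after $k\to\infty$.

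**5) Achievability for (ii).** Fix $u\in(0,1)$ and put $t_1=(1+u)t$. Let $m=1$ if $\ell_k\le k^{-1/2}$, and $m=\lceil\sqrt{\ln k}\rceil$ otherwise. Switch on independently of $S$, with probability $q=p+2k^{-1/2}+2/N$. When on, set
$$\Theta=Jt_1,\qquad J=\min\{m,\max\{1,\lceil\Delta/t_1\rceil\}\}.$$
The Chernoff bound $\mathbb P[\Delta>y]\le e^{-y}(1+2y/k)^{k/2}$ gives, for large $k$ and $1\le j\le m$,
$$\mathbb P[\Delta>jt_1]\le2\gamma^{-(1+2u)j^2}.$$
For either choice of $m$, this yields $\mathbb P[\Delta>mt_1]\le2k^{-1/2}$. So the first condition in (15) holds. It also yields $\mathbb E[J-1]\le K\gamma^{-1-2u}$. So the second condition holds with $g=(1+u+o(1))t$.

If $m=1$, then $I(S;\Theta)=0$. Otherwise $\gamma=1/\ell_k$. The geometric law has the largest entropy for a given mean, so
$$I(S;\Theta)\le H(J)\le K\gamma^{-1-2u}\ln\gamma=o(\ell_k).$$
Take $\beta=\ell_k/2$ and let $u\downarrow0$. This proves Theorem 3. ∎

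## V. Conclusion and Future Work

For fixed channel parameters and fixed $\varepsilon\in(0,1)$, we have determined $1/\mathcal C^{\rm f}_{\rm s}(d,\varepsilon,\delta)$ up to an additive constant, uniformly in $d$ and $\delta>0$. Secrecy has a cost because it limits how Alice may adapt her energy to the source. For long source blocks, vanishing total leakage changes the second-order term.

Three questions remain. The first is the dependence of the additive constant on the signal-to-noise ratio, which matters in the low-power example of [1]. The second is the coefficient of $\sqrt k$ when the total leakage is a fixed positive number. The third is the effect of quantized feedback, since our key uses the exact feedback that the model provides.

## Appendix A: Proof of Lemma 3

*Proof of (4).* This is a change of measure in the manner of [8]. The source density times $e^\Delta$ equals $(2\pi e)^{-k/2}$. A ball of radius $\sqrt{kd}$ has volume at most $(2\pi ed)^{k/2}$. Since $S$ is independent of $(\widehat S,\Lambda)$ under $\mathbb Q$,
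$$\mathbb E[1_Ae^{\Delta-V}]=d^{-k/2}\,\mathbb E_{\mathbb Q}[1_Ae^{\Delta+\theta\Lambda}]\le\mathbb E_{\mathbb Q}e^{\theta\Lambda}\le K.$$
The second bound follows from $V^-\le(\Delta-V)^++|\Delta|$ and $\mathbb E\Delta^2=k/2$.

*Proof of (5).* Put $\mathcal E_i=\|X^i\|^2$ and $\chi_i=\eta_i^2-1$. Then
$$\imath=N\kappa+\lambda\mathcal E_N+2\lambda\sum_iX_i\eta_i-\rho\sum_i\chi_i .$$
Let $H_i=1\{\mathcal E_i\le b^2i/2\}$. Both $X_i$ and $H_i$ are predictable, that is, functions of $(S,\eta^{i-1})$. So $\sum X_i\eta_i$ and $\sum(1-H_i)\chi_i$ have mean zero, and
$$\begin{aligned}\mathbb E[1_A\imath]={}&\mathbb P(A)N\kappa+\lambda\,\mathbb E\mathcal E_N-\rho\,\mathbb E\Big[1_A\sum H_i\chi_i\Big]\\&+\mathbb E\Big[1_{A^c}\Big(-\lambda\mathcal E_N-2\lambda\sum X_i\eta_i+\rho\sum(1-H_i)\chi_i\Big)\Big].\end{aligned}\tag{16}$$

For $\alpha>0$ and predictable $H_i'\in\{0,1\}$, we have
$$\mathbb E\Big(-2\sum X_i\eta_i-\tfrac12\mathcal E_N\Big)^+\le4,\qquad \mathbb E\Big(\sum H_i'(\pm\chi_i-\alpha)\Big)^+\le K_\alpha .\tag{17}$$
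To see this, use $y^+\le e^{sy}/s$ and condition successively. For the first bound take $s=1/4$. For the second take $s>0$ so small that $\mathbb Ee^{s(\pm\chi_1-\alpha)}\le1$.

We next count the indices of each kind. If $H_i=0$, then $i<2\mathcal E_N/b^2$. So $\sum(1-H_i)\le2\mathcal E_N/b^2$. For the other indices, let
$$\Lambda'=\max\{0\le t\le h:\ \|\eta^t+\widetilde\eta_e^t\|\ge(\sigma_0+b)\sqrt t\}.$$
The Chernoff bound gives $\mathbb E\Lambda'\le K$. By the triangle inequality, for $t\le h$,
$$\mathcal E_t\le b^2t\quad\Longrightarrow\quad t\le\max(\Lambda,\Lambda').\tag{18}$$
If $H_i=1$, then (18) applies with $t=\lceil i/2\rceil$. So $\sum H_i\le2(\Lambda+\Lambda')$.

Choose $\alpha$ with $2\rho\alpha\le\min\{\lambda b^2/4,\ \theta/2\}$. Insert (17) and the two counts into (16). Using $\lambda\,\mathbb E\mathcal E_N\le\rho Np$ and $N\kappa-kR=g-\rho N$, we obtain
$$\mathbb E[1_AV]+\rho N(\mathbb P(A)-p)+\frac\lambda4\,\mathbb E[1_{A^c}\mathcal E_N]+\frac\theta2\,\mathbb E[1_A\Lambda]\le\mathbb P(A)\,g+K.$$
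On $A\setminus B$ we have $\Lambda=h$. On $B\setminus A$, (18) shows that $\mathcal E_N>b^2h$ or $\Lambda'=h$. Hence
$$h\,\mathbb P(A\triangle B)\le\mathbb E[1_A\Lambda]+b^{-2}\,\mathbb E[1_{A^c}\mathcal E_N]+\mathbb E\Lambda',$$
and (5) follows.

*Proof of (6).* By (4) and (5), each of $\mathbb E[1_A|V|]$, $N(\mathbb P(A)-p)$ and $N\mathbb P(A\triangle B)$ is at most $K(|g|+\sqrt k)$. If $\|\eta^N\|^2\le2N$ and $\lambda\|Y^N\|^2>4N$, then $V\ge g+2N\ge N$. So
$$\mathbb P(A\setminus A_0)\le e^{-cN}+\mathbb E[1_A|V|]/N.$$
Finally, $A_0\triangle B\subset(A\triangle B)\cup(A\setminus A_0)$. ∎

## Appendix B: Proof of Lemma 4

(i) Define
$$\widehat V=g-\theta\Lambda+\lambda\big(\|\widetilde Z^N\|^2-N\widetilde\sigma_e^2\big)-\tfrac12\big(\|\widetilde Z^N-Z^N\|^2-N(\sigma_e^2+\widetilde\sigma_e^2)\big).$$
With $\nu=\widetilde\eta_e^N-\eta_e^N$, we have $\widetilde Z^N-Z^N=\eta^N+\nu$. Therefore
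$$\zeta=2\lambda\langle Y^N,\widetilde\eta_e^N\rangle-\langle\eta^N,\nu\rangle+\lambda\big(\|\widetilde\eta_e^N\|^2-N\widetilde\sigma_e^2\big)-\tfrac12\big(\|\nu\|^2-\mathbb E\|\nu\|^2\big).$$
Eve's noises are independent of $(S,\eta^N)$, and this pair determines $Y^N$. Given the pair, the first two terms are centered Gaussians, with variance at most $KN$ on $A_0$. The last two are constant multiples of centered chi-square variables with $N$ degrees of freedom. Each term has fourth moment at most $KN^2$, which proves (7).

(ii) The conditional law of all variables given $S$ does not depend on the source law. So $\mathbb P_\mu\le w\mathbb P$. By convexity,
$$D(\mathbb P_\mu^{\mathbf Z}\|\mathbb P^{\mathbf Z})\le\int D(\mathbb P^{\mathbf Z|S=s}\|\mathbb P^{\mathbf Z})\,\mu(ds)\le wI(S;\mathbf Z).$$
Let $f_\mu$ and $f$ be the two densities of $\mathbf Z$. The integral $\int(\sqrt{f_\mu}-\sqrt f)^2$ is at most this divergence. By the Cauchy–Schwarz inequality, $f_\mu\le wf$ and $w\ge1$,
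$$|\mathbb E_\mu\Psi-\mathbb E\Psi|^2\le\int\big(\sqrt{f_\mu}-\sqrt f\big)^2\cdot\int\Psi^2\big(\sqrt{f_\mu}+\sqrt f\big)^2\le wI(S;\mathbf Z)\cdot4w\,\mathbb E\Psi^2.\qquad∎$$

## Appendix C: Proof of Lemma 5

The limit on how fast an error probability can fall in one step, in Test 2 below, follows the idea of the lower bound in [5].

Unless $\mathbb Q_\mu$ is named, probabilities and means in this appendix refer to $\mathbb P_\mu[\,\cdot\,|B]$. For $h\le t\le N$, let $\mathcal H_t=(U,\widetilde\eta_e^h,Y^t)$. Since $B$ is determined by $\mathcal H_h$, each $\eta_t$ with $t>h$ is still standard normal and independent of $(S,\mathcal H_{t-1})$.

Given $U$, the source is discrete. Let $\widetilde S_t$ be its maximum a posteriori estimate from $\mathcal H_t$, and let $\pi_t$ be the error probability of this estimate. Then $\pi_t$ is nonincreasing. On $A$, the source is the point of $U+2\sqrt d\,\mathbb Z$ nearest to $\widehat S$. So $\pi_N\le N^{-1/2}$.

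For $h<t\le N$, call a function $G_t$ of $\mathcal H_t$ a *test* if $\mathbb E_{\mathbb Q_\mu}[e^{G_t}|\mathcal H_{t-1}]\le1$. We construct two tests with a parameter $z\ge z_0$, where $z_0\ge3$ is a large constant. Both satisfy $|G_t|\le z^2$.

*Test 1: the case $\pi_{t-1}\le1/z$.* Put $\widetilde X_t=\varphi_t(\widetilde S_{t-1},Y^{t-1})$ and
$$G_t=\max\Big\{C_\varepsilon+\min(\lambda Y_t^2,\sqrt z)-\tfrac12(Y_t-\widetilde X_t)^2,\ -\sqrt z\Big\}-e^{-\sqrt z}.$$
The function $\exp(C_\varepsilon+\lambda y^2-\frac12(y-x)^2)$ is the likelihood ratio of $\mathcal N(x,1)$ to $\mathcal N(0,1+P_\varepsilon)$. So the conditional mean of $e^{G_t}$ under $\mathbb Q_\mu$ is at most $(1+e^{-\sqrt z})\exp(-e^{-\sqrt z})\le1$.

If $\widetilde S_{t-1}=S$, then $Y_t-\widetilde X_t=\eta_t$, and $|Y_t|$ is stochastically at least $|\eta_t|$. The conditional mean of $G_t$ is then at least
$$C_\varepsilon+\lambda-\tfrac12-K/\sqrt z=\kappa-K/\sqrt z .$$
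The other case has probability at most $1/z$, and there $G_t\ge-\sqrt z-1$. So the mean of $G_t$ is at least $\kappa-K/\sqrt z$, with $K$ independent of $z$. We choose $z_0$ so that this is at least $\kappa/2$.

*Test 2: the case $\pi_{t-1}>1/z$ and $\pi_t\le e^{-z^2}$.* Fix $\mathcal H_{t-1}$. For every source value whose input satisfies $|X_t|\le z$, the output density is at least $\phi(|y|+z)$, and this function has integral $2Q(z)$. At each $y$ the estimator selects only one source value, whose probability given $\mathcal H_{t-1}$ is at most that of $\widetilde S_{t-1}$. Averaging over $\mathcal H_{t-1}$ gives
$$\pi_t\ge2Q(z)\big(\pi_{t-1}-\Pr[|X_t|>z]\big).$$
For large $z_0$ we have $e^{-z^2}\le Q(z)/z$. Hence $\Pr[|X_t|>z]\ge1/(2z)$, and so $\Pr[|Y_t|>z]\ge1/(4z)$. Put
$$G_t=\lambda z^2\,1\{|Y_t|>z\}-\ln2 .$$
This is a test because $\mathbb Q_\mu[|Y_t|>z]\le e^{-\lambda z^2}$. Its mean is at least $\lambda z/4-\ln2$.

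*Combining the tests.* Let $z_{j+1}=\exp(z_j^2)$, and let $m$ be the largest index with $z_m\le N^{1/8}$. The numbers $y_j=2z_j^2+1$ satisfy $y_{j+1}\le e^{y_j}$, and $N<z_{m+1}^8\le z_{m+2}$. Hence $\ln^*N-K\le m\le\ln N$.

If $\pi_h\le1/z_0$, use Test 1 with $z=z_0$ at times $h+1,\dots,h+2m$. The means sum to at least $\kappa m$.

Suppose instead that $\pi_h>1/z_0$. Call a level $j\in\{0,\dots,m-1\}$ *visited* if $1/z_{j+1}<\pi_{t-1}\le1/z_j$ for some $h<t\le N$. Let $j_*$ be the largest unvisited level, or $-1$ if there is none.

For each $j_*<j<m$, use Test 1 with $z=z_j$ at one time that visits level $j$. Since $\sum_jz_j^{-1/2}<\infty$, these means sum to at least $\kappa(m-1-j_*)-K$.

If $j_*\ge0$, let $t$ be the first time with $\pi_t\le1/z_{j_*+1}$. It exists because $\pi_N\le1/z_m$, and it exceeds $h$. Since level $j_*$ is unvisited, $\pi_{t-1}>1/z_{j_*}$. So this time has not been used, and Test 2 applies with $z=z_{j_*}$. Its mean is at least $\lambda z_{j_*}/4-\ln2\ge\kappa(j_*+1)-K$.

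In every case we have at most $2m$ tests at distinct times, with total mean at least $\kappa m-K$. Let $G$ be their sum. Then $|G|\le2mN^{1/4}\le\sqrt N$, and successive conditioning gives $\mathbb E_{\mathbb Q_\mu}[e^G|\mathcal H_h]\le1$. ∎

## Appendix D: Proof of Lemma 6

Reveal the activation coin and $(X',Y')$ to Eve. They are independent of $S$, and nothing leaks when Alice is inactive. When she is active, Eve can subtract $(X',Y')$ from her observations. What remains is pure noise outside the blocks, and
$$(a_rv_r+\eta_{e,I_r},\ a_rv_r+\widetilde\eta_{e,I_r})\tag{19}$$
in block $r$.

Let $\mathcal G=(S,X',Y',\xi_1,\dots,\xi_L)$. By convexity, the leakage is at most the expected divergence of the law of these residuals given $\mathcal G$ from the law of pure noise.

Given $\mathcal G$, the amplitudes $a_r$ are fixed and the vectors $v_r$ are independent. Put $e_r=Y'_{I_r}/\|Y'_{I_r}\|$ and $c_r=\langle v_r,e_r\rangle$, which are determined by $\mathcal G$. Then
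$$v_r=c_re_r+\sqrt{1-c_r^2}\;\omega_r,$$
with $\omega_r$ uniform on the unit sphere of $e_r^\perp$. The divergence is therefore a sum of terms $D_r$, one for each block.

Let $s=\sigma_e^{-2}+\widetilde\sigma_e^{-2}$, and let $v_r'$ be a conditionally independent copy of $v_r$. Under pure noise, the likelihood ratio of (19) has second moment $\mathbb E[\exp(sa_r^2\langle v_r,v_r'\rangle)\,|\,\mathcal G]$. By Jensen's inequality, $D_r$ is at most the logarithm of this moment.

Now $\langle v_r,v_r'\rangle=c_r^2+(1-c_r^2)\langle\omega_r,\omega_r'\rangle$. A coordinate of a uniform unit vector in $\mathbb R^m$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/m)$. Its moment generating function at $y$ is thus at most $e^{y^2/(2m)}$. Hence
$$D_r\le sa_r^2c_r^2+\frac{s^2a_r^4}{2(n_r-1)}.$$
Since $v_r$ is independent of $(a_r,Y')$, we have $\mathbb E[a_r^2c_r^2]=\mathbb E[a_r^2]/n_r$. For large $N$ and all $r\le L$, we also have $n_r-1\ge c\,2^{-r}N$. Taking expectations and summing over $r$ proves the lemma. ∎

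## References

[1] S. Su, Y. Yang, C. Qi, X. He, B. Dai and X. Tang, "Secure joint source-channel coding for the AWGN channel with feedback: A finite blocklength analysis," arXiv:2601.07472, 2026.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[3] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[4] D. Gündüz, D. R. Brown III and H. V. Poor, "Secret communication with feedback," arXiv:0812.1713, 2008.

[5] R. G. Gallager and B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," *IEEE Trans. Inf. Theory*, vol. 56, 2010. Numbering as in arXiv:0812.2709.

[6] W. Yang, G. Caire, G. Durisi and Y. Polyanskiy, "Optimum power control at finite blocklength," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[7] L. V. Truong, S. L. Fong and V. Y. F. Tan, "On Gaussian channels with feedback under expected power constraints and with non-vanishing error probabilities," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

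[8] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] V. Kostina, Y. Polyanskiy and S. Verdú, "Joint source-channel coding with feedback," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[10] R. Ahlswede and N. Cai, "Transmission, identification and common randomness capacities for wire-tape channels with secure feedback from the decoder," in *General Theory of Information Transfer and Combinatorics*, Springer, 2006.

[11] S.-W. Ho, T. H. Chan, A. Grant and C. Uduwerelle, "Error free perfect secrecy systems," arXiv:1207.1860, 2012.

[12] B. A. Bash, D. Goeckel and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[13] K. S. K. Arumugam and M. R. Bloch, "Embedding covert information in broadcast communications," arXiv:1808.09556, 2018.

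[14] C. A. Rogers, "Covering a sphere with spheres," *Mathematika*, vol. 10, pp. 157–164, 1963.

[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
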